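# Particle filters with crossover for dim overlapping targets. Polynomial cost, uniformly in time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ independent Markov targets contribute additively to a sensor with white Gaussian noise of variance $\sigma^2$. Each contribution ranges over a set of diameter at most $\varepsilon$, and each target has memory $\tau$. The overlap between targets is unrestricted, so the posterior can be far from a product.

For finite-state targets that mix in $\tau$ steps uniformly under exponential tilting, the condition $\sigma^2\ge C\tau\varepsilon^2\log(2T)$ is shown to make the density of the whole observation record log-concave, whatever its length. A Gibbs transition then samples the posterior in polynomial time, for all data.

General targets are covered if they can be simulated, forget their initial state exponentially fast, and have Lipschitz contributions. For data drawn from the model and $\sigma^2\ge C\tau\varepsilon^2\log^4(2T/\Delta)$, a particle filter with crossover has mean bounded-Lipschitz error at most $\Delta$ at all times. Its cost per time step is polynomial and does not grow with time.

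Unless learning parity with noise is easy, no polynomial-time filter covers the range $\sigma^2\ge\tau\varepsilon^2(\log T)/400$, even for data drawn from the model.

**Keywords:** Bayesian filtering, crossover, multitarget tracking, factorial hidden Markov model, log-concavity, filter stability

## 1 Introduction

Consider $T$ independent hidden Markov chains $\{X_{t,k}\}$, one for each target $t$, and observations in $\mathbb R^d$
$$Y_k=\sum_{t=1}^T h_{t,k}(X_{t,k})+\sigma V_k , \tag{1}$$
where $\{V_k\}$ is a standard Gaussian white noise independent of the targets. Each *signature* $h_{t,k}$ has a range of diameter at most $\varepsilon$. This is the superpositional model of track-before-detect, also known as the additive factorial hidden Markov model [11]. The object of interest is the filter
$$\mu_n=\mathrm{law}(X_{1,n},\dots,X_{T,n}\mid Y_1,\dots,Y_n).$$

Efficient particle filters for this problem rely on approximate posterior independence of the targets [20, 21]. To dispense with that assumption, Cuillery and Le Gland [7] introduce a crossover step, in which every target may be borrowed from a different particle. They optimize the variance of one step. The optimization runs over $N^T$ shuffled particles, and no bound in terms of $T$ is given. The question behind their work is when interacting targets can be filtered accurately, for an unlimited time, at a cost polynomial in $T$.

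Existing guarantees restrict the overlap. The filters of Rebeschini and van Handel [18] and of Rimella and Whiteley [19] need local and weak interactions. For one frame and two-state targets the posterior is an Ising model. The spectral criterion of Eldan et al. [9] then requires $\sigma^2$ of order $T\varepsilon^2$ in the worst case. Koehler et al. [15] allow a negative definite part, at a cost exponential in its trace, and Anari et al. [2] allow a uniform negative term of rank one. Related static problems with short vectors arise in lattice Gaussian sampling [10], where a logarithmic variance already appears, and in vector balancing [12]. Filtering has an additional difficulty. The signature of a trajectory over $n$ frames can have diameter $\varepsilon\sqrt n$, so a criterion based on short vectors becomes void as $n$ grows.

This paper shows that, with unrestricted overlap, the relevant quantity is $\tau\varepsilon^2/\sigma^2$. It is the signal-to-noise ratio of *one* target over *one* memory time.

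- For finite-state targets that mix uniformly under tilting (Assumption M), a ratio below $c/\log(2T)$ gives log-concavity, polynomial-time sampling and forgetting, for all data and all horizons (Theorems 2.1 and 5.1).
- For general stable targets (Assumption S) and data drawn from the model, a ratio below $c/\log^4(2T/\Delta)$ gives a particle filter with mean error $\Delta$ at polynomial cost, uniformly in time (Theorem 6.1). No transition density is needed.
- At the ratio $400/\log T$, filtering data drawn from the model is at least as hard as learning parity with noise (Theorem 8.1).

Each target is dim in this regime, but together they can carry much information and be strongly dependent, see Remark 2.2. The polynomial exponents are large and have not been optimized.

Section 2 sets up the finite-state model. Theorem 2.1 is proved by alternating two operations. Adding a fixed amount of noise improves a pair of covariance bounds (Section 3), and doubling the number of targets degrades them by a bounded amount (Section 4). Section 5 deduces mixing and forgetting, and Section 6 constructs the filter. The last two sections treat special cases, including the hardness result. Classical tools are stated in Appendix A.

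The letters $C,c$ denote positive universal constants. Inequalities between symmetric matrices are meant as quadratic forms, and $|v|_R^2=v^*Rv$.

## 2 Basics on superposed finite-state targets

Let target $t$ be a finite-state Markov chain $x_t=(x_{t,1},\dots,x_{t,n})$ with law $\nu_t$, and let $\nu=\otimes_t\nu_t$. Set
$$H_t=(h_{t,k}(x_{t,k}))_{k\le n}\in\mathbb R^{nd},\qquad S=\sum_tH_t .$$
Only states and trajectories of positive probability are considered. With $\gamma_s$ the centered Gaussian density of covariance $sI$, the observation density and the posterior at noise variance $s$ are
$$p_s(y)=\sum_x\nu(x)\,\gamma_s(y-S(x)),\qquad \mu_{s,y}(x)\propto\nu(x)\,\gamma_s(y-S(x)).$$
The same density with target $t$ deleted is denoted by $p_s^{-t}$.

**Assumption M.** There is an integer $\tau\ge1$ such that, for all $t$, all $\theta\in\mathbb R^{nd}$ and all $0\le\lambda\le\varepsilon^{-2}$, the Markov chain $\nu'\propto e^{\theta\cdot H_t-\lambda|H_t|^2}\nu_t$ satisfies
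$$0.9\le\frac{\nu'(x_k=e,\ x_{k+\tau}=e')}{\nu'(x_k=e)\,\nu'(x_{k+\tau}=e')}\le1.1\qquad\text{for all }k,e,e'. \tag{2}$$

Such a chain $\nu'$ is called a *tilt* of $\nu_t$. The usual strong mixing condition of particle filtering implies Assumption M, see Section 7.

**Theorem 2.1** *There are universal constants $C_0,C_1$ with the following property. Let Assumption M hold, and let*
$$\sigma^2\ge C_0\,\tau\varepsilon^2\log(2T). \tag{3}$$
*Then $\eta=C_1(\tau\varepsilon^2/\sigma^2)^{1/4}\le\frac12$. For all $n$ and $y$, with $\mu=\mu_{\sigma^2,y}$ and $\bar R=(\sigma^2I+\sum_t\mathrm{cov}_\mu H_t)^{-1}$,*
$$(1-\eta)\,\bar R\le-\nabla^2\log p_{\sigma^2}(y)\le(1+\eta)\,\bar R .$$
*Moreover, for all functions $f_t$ of the trajectories,*
$$\mathrm{var}_\mu\Big(\sum_tf_t(x_t)\Big)\le(1+\eta)\sum_t\mathrm{var}_\mu f_t. \tag{4}$$

**Remark 2.2** Posterior independence can fail badly under (3). Put $K=4\lceil\sigma^2/\varepsilon^2\rceil$ targets in each pixel, with uniform signatures $\pm\varepsilon/2$ redrawn at every frame, and take $y=0$. Let $\sigma/\varepsilon\to\infty$. By the central limit theorem, each pixel contributes a positive constant to the relative entropy of the posterior with respect to the product of its marginals. It also contributes a factor $2/\sqrt3+o(1)$ to the relative second moment of the likelihood weight. There can be of order $T/\log T$ pixels. The transition kernel does not depend on its starting point, so no design in [7] reduces this second moment.

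Until the end of Section 4, units are chosen so that $2\tau\varepsilon^2=1$. A *model* means a finite-state model satisfying Assumption M with these values of $\tau$ and $\varepsilon$. Conditioning on some trajectories gives the posterior of a model with fewer targets and shifted data. Constant targets with zero signature can always be added.

Extend each chain to all integer times by constant states. Introduce the blocks and their boundaries
$$\Lambda_j=\{k:|k-j\tau|<\tau\},\qquad\partial\Lambda_j=\{(j-1)\tau,(j+1)\tau\},\qquad0\le j\le\lceil n/\tau\rceil .$$
Changing $x_t$ on one block changes $H_t$ by a vector $a$ with $|a|\le1$. Blocks of equal parity are disjoint, so the corresponding vectors are orthogonal.

**Lemma 2.3** *Under any tilt of $\nu_t$,*
$$\mathrm{var}\,\varphi\le2\sum_j\mathbb E\,\mathrm{var}(\varphi\mid x_{t,-\Lambda_j})\qquad\text{and}\qquad\mathrm{cov}\,H_t\le I .$$
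*If an event $\mathcal A$ depends only on the times in one set $\Lambda_j\cup\partial\Lambda_j$, then $|\mathbb E[H_t\mid\mathcal A]-\mathbb EH_t|\le C$.*

PROOF. The first bound follows the finite-size argument of Knabe [14]. The orthogonal projections $D_j=I-\mathbb E[\,\cdot\mid x_{t,-\Lambda_j}]$ commute when their indices differ by at least 2, and their product is then nonnegative.

Condition on the states outside $\Lambda_j\cup\Lambda_{j+1}$. By (2), the law of $(x_{j\tau},x_{(j+1)\tau})$ is proportional to a product measure times a factor in $[0.9,1.1]$. Both conditional kernels have Dobrushin coefficient at most $2/11$, so the maximal correlation of the pair is less than $1/4$. By the Markov property, the same bound holds between $x_{t,-\Lambda_j}$ and $x_{t,-\Lambda_{j+1}}$. Hence $D_j+D_{j+1}$ has no spectrum in $(0,3/4)$, which means that
$$D_jD_{j+1}+D_{j+1}D_j\ge-\tfrac14(D_j+D_{j+1}).$$
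Summation gives $(\sum D_j)^2\ge\frac12\sum D_j$. The skeleton $(x_{j\tau})_j$ has product support, so block moves connect all trajectories. Thus $\sum D_j$ vanishes only on constants, and the first bound follows.

For $\varphi=v\cdot H_t$, the $j$-th conditional variance is at most $|v_{\Lambda_j}|^2/4$. This gives the second bound.

By (2), the $\tau$-step kernels in both time directions have Dobrushin coefficient at most $0.1$. Conditioning on $\mathcal A$ therefore changes the mean of $h_{t,k}$ by at most $\varepsilon\,10^{-i}$ when $k$ is at distance at least $i\tau$ from $\Lambda_j\cup\partial\Lambda_j$. The squares sum to at most $C\tau\varepsilon^2$. □

When the noise variance is written as $s+\delta$, the posterior is enlarged to the law of $(x,Z)$ proportional to
$$\nu(x)\,\gamma_s(Z-S(x))\,\gamma_\delta(y-Z), \tag{5}$$
with $Z=y$ if $\delta=0$. The marginal of $x$ is $\mu=\mu_{s+\delta,y}$, and its law given $Z$ is $\mu_{s,Z}$.

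Let $\xi,\xi'$ be two paths of target $t$ on $\Lambda_j\cup\partial\Lambda_j$ with the same boundary values $\partial\xi$, and let $a$ be the difference of their signatures. Using the marginals of $\mu$, define
$$m(\xi,\xi')=\frac{\mu(\xi)\mu(\xi')}{\mu(\partial\xi)},\qquad
\Sigma_t=\frac12\sum_j\sum_{\xi,\xi'}m\,aa^*=\sum_j\mathbb E\,\mathrm{cov}(H_{t,\Lambda_j}\mid x_{t,\partial\Lambda_j}).$$
Here $H_{t,\Lambda_j}$ is $H_t$ with the frames outside $\Lambda_j$ set to zero. Note that $\Sigma_t\le I$. Put
$$\Sigma=\sum_t\Sigma_t,\qquad\bar\Sigma=\sum_t\mathrm{cov}\,H_t .$$
A superscript $\mathcal G$ means that $\mu$ is replaced by the conditional law given $\mathcal G$.

**Lemma 2.4** *Let $s>2$ and $\delta\ge0$, and assume that every $p^{-t}_{s+\delta-2}$ is log-concave. Under (5):*

*(a) $\mathrm{var}\,\varphi(x_t)\le4\sum_j\mathbb E\,\mathrm{var}(\varphi\mid x_{t,-\Lambda_j})$;*

*(b) $\mathbb E[m/m^{\mathcal G}]\le C$ for all pairs $\xi,\xi'$ of target $t$ and all $\mathcal G\subset\sigma(Z,x_{-t})$;*

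*(c) $\frac14\bar\Sigma\le\Sigma\le C\bar\Sigma$.*

PROOF. Introduce a further variable $U$, by replacing $\gamma_s(Z-S)$ in (5) with $\gamma_2(U-H_t)\,\gamma_{s-2}(Z-U-S+H_t)$. Given $U$, the trajectory $x_t$ is independent of $(Z,x_{-t})$ and its law is a tilt of $\nu_t$. The negative log-density of $U$ has Hessian at least $\frac12I-\frac14\mathrm{cov}(H_t\mid U)\ge\frac14I$.

Lemmas A.1 and 2.3 give
$$\mathrm{var}\,\mathbb E[\varphi\mid U]\le4\,\mathbb E\,\big|\tfrac12\mathrm{cov}(\varphi,H_t\mid U)\big|^2\le\mathbb E\,\mathrm{var}(\varphi\mid U).$$
So $\mathrm{var}\,\varphi\le2\,\mathbb E\,\mathrm{var}(\varphi\mid U)$. Apply Lemma 2.3 given $U$, then drop $U$ from the conditioning. This proves (a).

For $\mathcal A$ as in Lemma 2.3, the gradient of $\log\mathbb P(\mathcal A\mid U)$ is $\frac12(\mathbb E[H_t\mid\mathcal A,U]-\mathbb E[H_t\mid U])$, which is bounded by $C$. Lemma A.1 gives
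$$\mathbb E\big[(\mathbb P(\mathcal A\mid U)/\mathbb P(\mathcal A))^{\pm3}\big]\le C .$$
Since $\mathbb P(\mathcal A\mid\mathcal G)=\mathbb E[\mathbb P(\mathcal A\mid U)\mid\mathcal G]$, Jensen's inequality gives the same bounds with $\mathcal G$ in place of $U$. Hölder's inequality yields (b). It also yields $\mathbb E[m/m^U]\le C$, hence $\mathbb E\,m^U\ge m/C$.

The first inequality in (c) follows from (a) with $\varphi=v\cdot H_t$. Given $U$ and the boundaries of the blocks of one parity, these blocks are independent. Averaging over the two parities gives $\mathrm{cov}\,H_t\ge\frac12\mathbb E\,\Sigma_t^U\ge c\,\Sigma_t$. □

**Lemma 2.5** *Under the assumptions of Lemma 2.4,*
$$\mathbb E\,(sI+\Sigma')^{-1}\le C\,(sI+\Sigma)^{-1},\qquad\text{where }\ \Sigma'=\sum_{t\in\mathcal I}\Sigma_t^{\mathcal G},$$
*in each of the following cases.*

*(i) The set $\mathcal I$ contains all targets and $\mathcal G=\sigma(Z)$.*

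*(ii) The targets are paired, $\mathcal I$ takes one target from each pair by independent fair choices, and $\mathcal G=\sigma(\mathcal I,x_{-\mathcal I})$.*

PROOF. Let $v=(sI+\Sigma)z$. Put $\chi=1$ in case (i) and $\chi=2$ in case (ii), and write
$$v=sz+e+\chi\sum_{t\in\mathcal I}\Sigma_tz .$$
In case (i), $e=0$. In case (ii), $\mathbb E|e|^2\le2\sum_t|\Sigma_tz|^2\le2z^*\Sigma z$. For any $w$, the Cauchy–Schwarz inequality gives
$$\Big|w^*\sum_{t\in\mathcal I}\Sigma_tz\Big|^2\le(w^*\Sigma'w)\,\Theta,\qquad\Theta=\frac12\sum_{t\in\mathcal I}\sum_{j,\xi,\xi'}\frac{m^2}{m^{\mathcal G}}(a\cdot z)^2,$$
and $\mathbb E\,\Theta\le Cz^*\Sigma z$ by Lemma 2.4(b). By duality,
$$|v|_{(sI+\Sigma')^{-1}}\le\sqrt s\,|z|+|e|/\sqrt s+2\sqrt\Theta .$$
The mean square of the right side is at most $Cz^*(sI+\Sigma)z=Cv^*(sI+\Sigma)^{-1}v$. □

## 3 Adding noise

For a posterior $\mu_{s,y}$, put
$$u=\frac{S-y}{s},\qquad A=-\nabla^2\log p_s(y)=\frac Is-\mathrm{cov}\,u,\qquad R=(sI+\Sigma)^{-1},\qquad\bar R=(sI+\bar\Sigma)^{-1}.$$
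For $f=(f_t)$, taken modulo constants, write $F=\sum_tf_t(x_t)$ and $\|f\|^2=\sum_t\mathrm{var}f_t$, with inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal Hf=\sum_t\mathrm{cov}(H_t,f_t)$. The Cauchy–Schwarz inequality gives $|\mathcal Hf|_{\bar R}\le\|f\|$.

The induction concerns the two properties below. Each is required for all models with at most $T$ targets, all $s\ge s_0$ and all $y$.

- $\mathsf P(T,s_0,\alpha)$: $\ \mathrm{var}(F+v\cdot u)\le\alpha\|f\|^2+|v|^2/s$ for all $f,v$.
- $\mathsf B(T,s_0,\beta)$: $\ A\le\beta R$.

Taking $f=0$ shows that $\mathsf P$ implies $A\ge0$, that is, log-concavity of $p_s$.

**Proposition 3.1** *Assume $\mathsf P(T,s_0,3)$ and $\mathsf B(T,s_0,\beta)$. Let $s\ge s_0$ and $4\le\delta\le s$. In any model with at most $T$ targets and noise variance $s+\delta$, with $b=\mathcal Hf-v$,*
$$\Big|\mathrm{var}(F+v\cdot u)-\frac{|v|^2}{s+\delta}-\|f\|^2+|b|^2_{\bar R}\Big|\le K\Big(\frac1\delta+\frac\delta s\Big)^{1/2}\big(\|f\|^2+|b|_{\bar R}^2\big), \tag{6}$$
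*where $K$ depends only on $\beta$.*

PROOF. Work under (5), and let $K$ change from line to line. A subscript $z$ refers to $\mu_{s,z}$, and quantities without it refer to $\mu_{s+\delta,y}$. Set
$$G=F+v\cdot u,\qquad g_t=\mathbb E[G\mid x_t],\qquad w=\mathrm{cov}(G,u)-\frac v{s+\delta},\qquad\mathcal N^2=\|f\|^2+|v|_R^2 .$$
The main task is to prove that, modulo constants,
$$g_t=f_t-w\cdot H_t+r_t\qquad\text{with}\qquad\|r\|^2\le K\Big(\frac1\delta+\frac\delta s\Big)\mathcal N^2. \tag{7}$$

*Step 1. Bounds at variance $s$.* Center the $f_t$. Define $G_z=F+v\cdot u_z$ and
$$\Phi(z)=\mathbb E_zG_z,\qquad\psi_t(\xi,z)=\mathbb E_z[G_z\mid x_t=\xi]-f_t(\xi)-\Phi(z).$$
Then $\nabla\Phi=\mathrm{cov}_z(F,u_z)-A_zv$. For any $f',v'$, property $\mathsf P$ gives
$$2v'\cdot\mathrm{cov}_z(F',u_z)\le3\|f'\|_z^2+v'^*A_zv' .$$
Rescaling $f'$ and using $\mathsf B$ gives
$$|v'\cdot\mathrm{cov}_z(F',u_z)|\le\sqrt{3\beta}\,\|f'\|_z\,|v'|_{R_z}.$$
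Also $\mathrm{var}_zF'\le3\|f'\|_z^2$ and $0\le A_z\le\beta R_z$. By duality in $v'$ and in $f'$,
$$|\nabla\Phi(z)|^2_{R_z^{-1}}+\sum_t\mathrm{var}_z\,\mathbb E_z[G_z\mid x_t]\le K\big(\|f\|_z^2+|v|^2_{R_z}\big).$$
Now $\mathbb E\|f\|_Z^2\le\|f\|^2$, and $\mathbb ER_Z\le CR$ by Lemma 2.5(i) and $\delta\le s$. Therefore
$$\sum_t\mathbb E\,\psi_t^2+\mathbb E\big[s|\nabla\Phi|^2+\nabla\Phi^*\,\Sigma_Z\nabla\Phi\big]\le K\mathcal N^2. \tag{8}$$

The negative log-density of $Z$ has Hessian at least $I/\delta$. Lemma A.1 gives
$$\mathrm{var}\,\Phi(Z)\le K(\delta/s)\,\mathcal N^2. \tag{9}$$
With $v=0$, it follows that $\mathrm{var}F\le K\|f\|^2$. By duality, every square integrable random variable $\zeta$ satisfies
$$\sum_t\mathrm{var}\,\mathbb E[\zeta\mid x_t]\le K\,\mathrm{var}\,\zeta. \tag{10}$$

Since $\mathbb E[u_Z\mid x]=u$,
$$g_t=f_t+\mathbb E[\Phi(Z)\mid x_t]+\bar\psi_t,\qquad\text{where }\ \bar\psi_t=\mathbb E[\psi_t(x_t,Z)\mid x_t]. \tag{11}$$
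By (9) and (10), the middle term can be included in the remainder of (7).

*Step 2. Moving one block.* Let $w_0=\mathbb E\nabla\Phi(Z)$. The claim is that
$$\sum_t\mathrm{var}(\bar\psi_t+w_0\cdot H_t)\le K\mathcal N^2/\delta. \tag{12}$$

For a target $t$ and a block $\Lambda_j$, draw a trajectory $\xi$ from the marginal of $x_t$. Obtain $\xi'$ by resampling $\Lambda_j$ given $x_{t,-\Lambda_j}$. The pair $(\xi,\xi')$ is exchangeable. Let $a=H_t(\xi')-H_t(\xi)$.

Let $P_\xi$ be the density of $Z$ given $x_t=\xi$:
$$P_\xi(z)\propto\gamma_\delta(y-z)\,p_s^{-t}(z-H_t(\xi)).$$
The Hessian of $-\log P_\xi$ lies between $I/\delta$ and $2I/\delta$. If $\rho$ is a probability density relative to $P_\xi$ and $\log\rho$ is $(2/\delta)$-Lipschitz, then Lemma A.1 gives
$$P_\xi[\rho^{\pm4}]\le C,\qquad P_\xi[(\rho-1)^4]\le C/\delta^2. \tag{13}$$
This applies to translates of $P_\xi$ by at most one unit. It applies to $P_{\xi''}$ when $\xi''$ differs from $\xi$ on one block. It also applies to the exponential density $\rho_a\propto e^{-a\cdot z/\delta}$.

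The quantity $\psi_t(\xi,z)+\Phi(z)$ depends only on $z-H_t(\xi)$. Hence
$$\psi_t(\xi',z)=\psi_t(\xi,z-a)+\Phi(z-a)-\Phi(z).$$
Under $P_{\xi'}$, the variable $Z-a$ has density $\rho_aP_\xi$. It follows that
$$\bar\psi_t(\xi')-\bar\psi_t(\xi)+w_0\cdot a=D_1+D_2+D_3,$$
where
$$\begin{aligned}
D_1&=P_\xi[(\rho_a-1)\,\psi_t(\xi,Z)],\\
D_2&=-a\cdot(P_{\xi'}[\nabla\Phi]-w_0),\\
D_3&=-\int_0^1P_{\xi'}[a\cdot\nabla\Phi(Z-\vartheta a)-a\cdot\nabla\Phi(Z)]\,d\vartheta .
\end{aligned}$$

To bound $D_1$, fix $\xi$ and one jump $a_j$ for each block of a given parity. These jumps are orthogonal. For real numbers $c_j$, Lemma A.1 and (13) give
$$\mathrm{var}_{P_\xi}\Big(\sum_jc_j\rho_{a_j}\Big)\le\frac1\delta\sum_jc_j^2\,|a_j|^2P_\xi[\rho_{a_j}^2]\le\frac C\delta\sum_jc_j^2 .$$
By duality, $\sum_jD_1^2\le(C/\delta)P_\xi[\psi_t^2]$. Add the two parities, average, and use (8). This gives $\sum_{t,j}\mathbb ED_1^2\le K\mathcal N^2/\delta$.

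To bound $D_2$, recall that each frame lies in at most two blocks. Applying (10) to each coordinate of $\nabla\Phi$, and then (8), gives
$$\sum_{t,j}\mathbb ED_2^2\le2\sum_t\mathbb E\,\big|\mathbb E[\nabla\Phi\mid x_t]-w_0\big|^2\le K\,\mathbb E|\nabla\Phi|^2\le K\mathcal N^2/s .$$

To bound $D_3$, let $\bar P$ be the density of $Z$ given $x_{t,-\Lambda_j}$. Put $\omega=P_\xi/\bar P$ and $\varpi_\vartheta(z)=P_{\xi'}(z+\vartheta a)/P_{\xi'}(z)$. The Cauchy–Schwarz inequality gives
$$D_3^2\le\sup_\vartheta P_{\xi'}[(\varpi_\vartheta-1)^2/\omega]\ \,P_{\xi'}[\omega\,(a\cdot\nabla\Phi)^2].$$
The density $\bar P$ is a mixture of densities $P_{\xi''}$. Convexity and (13), used with base $P_{\xi'}$, give $P_{\xi'}[\omega^{-2}]\le C$. The first factor is therefore at most $C/\delta$.

In the second factor, $z$ carries the weight $P_\xi P_{\xi'}/\bar P$. By the Bayes rule, averaging over $(\xi,\xi')$ then amounts to drawing the two blocks independently given $(x_{t,-\Lambda_j},Z)$. The mean of this factor is thus
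$$2\,\mathbb E\big[\nabla\Phi^*\,\mathrm{cov}(H_{t,\Lambda_j}\mid x_{t,-\Lambda_j},Z)\,\nabla\Phi\big].$$
Its sum over $t,j$ is at most $2\,\mathbb E[\nabla\Phi^*\Sigma_Z\nabla\Phi]$. By (8), $\sum_{t,j}\mathbb ED_3^2\le K\mathcal N^2/\delta$.

These three bounds and Lemma 2.4(a) prove (12).

*Step 3. Comparing $w_0$ and $w$.* The vector $w$ is the gradient in $y$ of $\mathbb EG=\mathbb E\Phi(Z)$, so $w=\mathrm{cov}(\Phi(Z),Z)/\delta$. Integration by parts in $Z$ gives
$$w-w_0=\mathrm{cov}(\Phi(Z),\nabla\log p_s(Z)).$$
The function $v'\cdot\nabla\log p_s$ is the function $\Phi$ attached to the pair $(0,v')$. Two applications of (9) give $|v'\cdot(w-w_0)|\le K(\delta/s)\,\mathcal N|v'|_R$. Since $\bar\Sigma\le4R^{-1}$,
$$\sum_t\mathrm{var}((w-w_0)\cdot H_t)\le K(\delta/s)^2\mathcal N^2 .$$
Together with (11) and (12), this proves (7).

*Step 4. Conclusion.* By definition, $\mathcal Hg=\mathrm{cov}(S,G)=(s+\delta)w+v$. By (7), $\mathcal Hg=\mathcal Hf-\bar\Sigma w+\mathcal Hr$. Hence $w=\bar R(b+\mathcal Hr)$, and
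$$\mathrm{var}\,G-\frac{|v|^2}{s+\delta}=\langle f,g\rangle+v\cdot w=\|f\|^2-|b|_{\bar R}^2+\langle f,r\rangle-b^*\bar R\,\mathcal Hr .$$
The last two terms are bounded by $(\|f\|+|b|_{\bar R})\|r\|$. Lemma 2.4(c) gives $\mathcal N\le C(\|f\|+|b|_{\bar R})$, and (6) follows from (7). □

## 4 Doubling the number of targets

The first half of the next proof adapts the trickle-down argument of Oppenheim [17], see also [2]. The adaptation keeps the coefficient of $|v|^2/s$ equal to one, and so preserves log-concavity.

**Proposition 4.1** *Let $T\ge2$ and $s_0>2$. The properties $\mathsf P(T,s_0,\frac{41}{40})$ and $\mathsf B(T,s_0,\beta)$ imply $\mathsf P(2T,s_0,\frac54)$ and $\mathsf B(2T,s_0+2,C\beta)$.*

PROOF. For $T\le k\le2T$, set
$$e_k=\frac{(k-1)^2}{40\,(T-1)^2}<\frac14,\qquad\alpha_k=1+e_k .$$
If $k>T$ and $e_k\le e\le\frac14$, then $(k-2-e)\,e\ge(k-\frac94)\,e_k>(k-1)\,e_{k-1}$. Equivalently,
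$$\alpha>\Big(1-\frac1k\Big)\alpha_{k-1}+\frac{\alpha^2}k\qquad\text{for }\ \alpha_k\le\alpha\le\frac54 . \tag{14}$$

Assume $\mathsf P(k-1,s_0,\alpha_{k-1})$. For a model with $k$ targets, let $\lambda$ be the maximum over $(f,v)\neq0$ of
$$\frac{\mathrm{var}(F+v\cdot u)}{\alpha_k\|f\|^2+|v|^2/s}.$$
Multiplying all signatures by a number in $[0,1]$ preserves Assumption M. The maximum $\lambda$ is a finite-dimensional generalized eigenvalue, so it depends continuously on this number. It is less than 1 when the number is zero. If $\mathsf P(k,s_0,\alpha_k)$ failed, some model would therefore have $\lambda>1$ and $\alpha:=\lambda\alpha_k\le\frac54$.

Take a maximizer $(f,v)$ in that model, and put $G=F+v\cdot u$. Stationarity in $f_t$ gives $\mathbb E[G\mid x_t]=\alpha f_t$ modulo constants. Condition on a uniformly chosen target and use the induction hypothesis:
$$\alpha\|f\|^2+\lambda\frac{|v|^2}s=\mathrm{var}\,G\le\Big(1-\frac1k\Big)\alpha_{k-1}\|f\|^2+\frac{|v|^2}s+\frac{\alpha^2}k\|f\|^2 .$$
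By (14) and $\lambda>1$, this forces $(f,v)=0$, a contradiction. The first assertion follows by induction on $k$.

For $s\ge s_0+2$, Lemma 2.5(ii) now applies with $\delta=0$ to models with $2T$ targets. Given $\mathcal G$, only $T$ targets remain, so
$$A\le\mathbb E\Big[\frac Is-\mathrm{cov}(u\mid\mathcal G)\Big]\le\beta\,\mathbb E(sI+\Sigma')^{-1}\le C\beta R .\qquad\square$$

PROOF OF THEOREM 2.1. Consider first two targets and $s\ge12$. By Lemma 2.3, the law of each $H_t$ convolved with $\gamma_2$ has negative log-Hessian at least $I/4$. Lemma A.1 gives $A\ge I/(s+4)$, hence $\mathrm{cov}\,u\le I/(3s)$. The Cauchy–Schwarz inequality yields $\mathsf P(2,12,3)$. Since $A\le I/s$ and $\Sigma\le2I$, property $\mathsf B(2,12,2)$ holds too.

Suppose that the factor $K(1/\delta+\delta/s)^{1/2}$ in (6) is at most $1/40$. Then (6) gives the inequality in $\mathsf P$ with $\alpha=41/40$. With $f=0$ and Lemma 2.4(c), it also gives $A\le2\bar R\le\beta_0R$. The constant $\beta_0$ is universal and does not depend on $\beta$.

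Let $\beta_1\ge2$ be the constant that Proposition 4.1 produces from $\beta_0$. Take $K$ corresponding to $\beta_1$, and fix $\delta\ge4$ with $K\sqrt{2/\delta}\le1/40$. Alternating Propositions 3.1 and 4.1 gives, for all $j\ge1$,
$$\mathsf P(2^j,s_j,3)\quad\text{and}\quad\mathsf B(2^j,s_j,\beta_1),\qquad s_j=\delta^2+(j-1)(\delta+2).$$

Take $j=\lceil\log_2(2T)\rceil$. If $C_0$ is large enough, (3) gives $\sigma^2-\sigma\ge s_j$ in the present units. Apply Proposition 3.1 once more, with $\sigma$ and $\sigma^2-\sigma$ in place of $\delta$ and $s$. The factor in (6) is then at most $C\sigma^{-1/2}$. The choices $f=0$ and $v=0$ give the two conclusions. □

## 5 An auxiliary Markov transition on trajectories

Let $\Pi$ be the transition that picks a target and a block uniformly at random, and resamples that target on that block from its conditional posterior. One step is a forward–backward pass for a single target.

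**Theorem 5.1** *Under the assumptions of Theorem 2.1, the following hold for all $n$ and $y$.*

*(a) The spectral gap of $\Pi$ is at least $\mathfrak g=c\,T^{-1-\eta}/(1+n/\tau)$.*

*(b) Fix any configuration $x^0$, and put $\theta=(y-S(x^0))/\sigma^2$. Start from the law $\pi_0\propto e^{\theta\cdot S}\nu$, under which the targets are independent. After $M$ steps of $\Pi$, the total variation distance to $\mu$ is at most $\exp(nT^2-\mathfrak gM)$.*

*(c) Under $\mu$, the maximal correlation between the multitarget states at times $1$ and $n$ is at most $2\exp(-c\sqrt{n/\tau}\,/\,T)$.*

PROOF. Part (a) uses the local-to-global argument of [1, 3]. The dual form of (4) is $\sum_t\mathrm{var}\,\mathbb E[\varphi\mid x_t]\le(1+\eta)\,\mathrm{var}\,\varphi$. Revealing a uniformly chosen target thus leaves, on average, at least a fraction $1-(1+\eta)/T$ of the variance. Inequality (4) persists after conditioning on targets. If $B$ is a uniform set of $b\ge1$ targets, iteration gives
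$$\mathbb E\,\mathrm{var}(\varphi\mid B,x_{-B})\ge\prod_{k=b+1}^T\Big(1-\frac{1+\eta}k\Big)\,\mathrm{var}\,\varphi . \tag{15}$$
For $b=1$ the product is at least $cT^{-1-\eta}$. Given the other targets, the law of $x_t$ is a tilt of $\nu_t$, and Lemma 2.3 proves (a).

Next, $\mu\propto\pi_0\exp(-|S-S(x^0)|^2/2\sigma^2)$ and $|S-S(x^0)|^2\le nT^2\varepsilon^2$. Hence $\pi_0\le e^{nT^2}\mu$. The operator $\Pi$ is an average of orthogonal projections, so (b) follows from (a).

Part (c) uses polynomial approximation, as in [8]. Let $\varphi$ and $\psi$ be centered functions of the first and last frames. A block update either leaves a function of the first $k$ frames unchanged, or involves only the first $k+2\tau-1$ frames. Thus $\Pi^i\varphi$ depends only on the first $1+2\tau i$ frames. If $i<D=\lfloor n/2\tau\rfloor$, every block update that changes $\Pi^i\varphi$ fixes $\psi$, so
$$\mathbb E[\psi\,(\Pi-I)\Pi^i\varphi]=0 .$$
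Consequently $\mathbb E[\psi\varphi]=\mathbb E[\psi\,q(\Pi)\varphi]$ for every polynomial $q$ of degree at most $D$ with $q(1)=1$. A rescaled Chebyshev polynomial satisfies $|q|\le2e^{-2D\sqrt{\mathfrak g}}$ on $[0,1-\mathfrak g]$. This proves (c) for $n\ge2\tau$. For smaller $n$ the bound is trivial if $c$ is small. □

## 6 Application to crossover and to multitarget tracking

Return to model (1), now on standard Borel state spaces. Let
$$X_{t,k}=\phi_{t,k}(X_{t,k-1},W_{t,k}),\qquad X_{t,0}=o,$$
where the innovations $W_{t,k}$ are independent and $o$ is a fixed state. Any initial law can be produced by $W_{t,1}$. Let $X^{(j)}_{t,k}$ be the state obtained by restarting from $o$ at time $j$, with the same innovations.

**Assumption S.** There are a measurable distance $\mathsf d\le1$ and a number $\tau\ge1$ such that, for all $t$ and all $j\le k$,
$$|h_{t,k}(x)-h_{t,k}(x')|\le\varepsilon\,\mathsf d(x,x'),\qquad\mathbb E\,\mathsf d(X_{t,k},X_{t,k}^{(j)})\le e^{1-(k-j)/\tau}.$$

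This assumption concerns one unobserved target at a time, and Assumption M is no longer required.

Errors are measured on the joint law of all targets. Let $\|\mu-\mu'\|$ be the supremum of $|\langle\mu-\mu',\varphi\rangle|$ over measurable functions with $|\varphi(x)-\varphi(x')|\le\max_t\mathsf d(x_t,x'_t)$. For the discrete distance this is total variation. Costs count arithmetic operations, random draws, and evaluations of $\phi$ and $h$.

**Theorem 6.1** *Let Assumption S hold, let $0<\Delta<1$, and let*
$$\sigma^2\ge C\,\tau\varepsilon^2\log^3(2T/\Delta)\,\log(2T). \tag{16}$$
*Let $\hat\mu_n$ be the law of the output of Algorithm 1, given the observations. If the observations are drawn from the model, then*
$$\sup_{n\ge1}\ \mathbb E\,\|\hat\mu_n-\mu_n\|\le\Delta .$$
*The cost and the memory are polynomial in $T$, $\tau$, $d$ and $1/\Delta$, and do not depend on $n$.*

Independent runs give independent particles with law $\hat\mu_n$. The algorithm uses the parameters
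$$\Gamma=\lceil C_2T/\Delta\rceil,\qquad J=\Gamma^5,\qquad N=\Gamma^8,\qquad\ell=\lceil10\,\tau\log\Gamma\rceil,\qquad L=5\log N,$$
where $C_2$ is a large universal constant.

Split the last $(J+1)\ell$ times into *segments* of length $\ell$, numbered $0,\dots,J$. At times $k\le0$, use the constant state $o$, zero signatures and simulated pure noise. Let $\omega_{t,j}$ collect the innovations of target $t$ in segment $j$. For $j\ge1$, restart the target from $o$ just before segment $j-1$, and denote its signatures over segment $j$ by
$$g_{t,j}(\omega_{t,j-1},\omega_{t,j})\in\mathbb R^{d\ell}.$$

A multitarget particle $\xi^i=(\xi^i_{t,j})$ is an independent copy of $(\omega_{t,j})$. A multi-index $(c_{t,j})$ with entries in $\{1,\dots,N\}$ defines the shuffled particle $(\xi_{t,j}^{c_{t,j}})$. This applies the shuffling of [7] to segments of innovations. Sampling over a grid of simulated values goes back to embedded hidden Markov models [16].

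Large tilts could trap the indices $c_{t,j}$. An auxiliary *escape* variable $e_{t,j}$ prevents this. For $b=(i,i')\in\{1,\dots,N\}^2$, abbreviate $g(b)=g_{t,j}(\xi^i_{t,j-1},\xi^{i'}_{t,j})$. The *crossover model* is defined as follows.

- The indices $c_{t,j}$, $0\le j\le J$, are independent and uniform.
- Independently, each $e_{t,j}$, $1\le j\le J$, equals $0$ with probability $1-1/N$. Otherwise it is a uniformly distributed pair $(b,b')$.
- The state of target $t$ in frame $j$ is $(c_{t,j-1},c_{t,j},e_{t,j})$. Its signature is $g(c_{t,j-1},c_{t,j})$ if $e_{t,j}=0$, and $g(b)+L\,(g(b)-g(b'))$ if $e_{t,j}=(b,b')$.

Given the particles, this is a finite-state model with $J$ frames. Its signatures have diameter at most $\bar\varepsilon=(1+2L)\,\varepsilon\sqrt\ell$.

> **Algorithm 1:** Multitarget particle filter with crossover, at time $n$
>
> **input:** the observations in segments $1,\dots,J$
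>
> 1. Sample $N$ independent particles $\xi^1,\dots,\xi^N$, and tabulate the vectors $g(b)$.
> 2. Initialize the crossover model as in Theorem 5.1(b).
> 3. Apply its transition $\Pi$ a total of $\Gamma^{15}$ times.
> 4. For each $t$, run the dynamics from $o$ through the last two segments of the shuffled particle.
>
> **output:** the resulting multitarget state

**Lemma 6.2** *For all values of the particles, the crossover model satisfies Assumption M, with diameter bound $\bar\varepsilon$ and a universal mixing time $\tau_0$.*

PROOF. Fix a target, a frame and a tilt. Center the signature $h$ at one of its values $h^0$. Up to a constant, the tilt has weight $\exp(\theta'\cdot h-\lambda|h-h^0|^2)$, and the quadratic term is at most 1. Let $M_+$ and $M_-$ be the maximum and the minimum of $\theta'\cdot g(b)$.

Summing out the escape variable gives a pair weight $\Psi(c_{j-1},c_j)+\Theta$. Here $\Theta$ does not depend on the indices, and
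$$e^{M_--2}\le\Psi\le e^{M_+},\qquad\Theta\ge N^{-5}\,e^{M_++L(M_+-M_-)-1}.$$
If $M_+-M_-\le1$, the pair weight varies by a factor at most $e^3$. Otherwise $\Theta\ge e^{M_+-1}$, and it varies by a factor at most $1+e$. So Lemma A.2 applies to the index chain with a universal $\kappa$.

The states in frames $j$ and $j+\tau_0$ depend on each other only through $c_j$ and $c_{j+\tau_0-1}$. This gives (2) for a universal $\tau_0$. □

PROOF OF THEOREM 6.1. Since $\bar\varepsilon^2\le C\tau\varepsilon^2\log^3(2T/\Delta)$, condition (16) and Lemma 6.2 make Theorem 5.1 applicable to the crossover model. By its part (b), step 3 samples the crossover posterior within $1/\Gamma$ in total variation. At the price of this error, assume that it samples exactly.

Let $Y$ denote all observations up to time $n$. Let $\Xi$ be the true innovations in the last two segments, and $\hat\Xi$ those selected by the algorithm. Restarting before these segments changes the multitarget state by at most $Te^{1-\ell/\tau}\le1/\Gamma$ in mean distance. It is therefore enough to prove that
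$$\|\mathrm{law}(Y,\hat\Xi)-\mathrm{law}(Y,\Xi)\|_{\rm TV}\le C/\Gamma . \tag{17}$$
The way in which data and particles are generated will be modified three times. Each modification changes both laws in (17) by at most $C/\Gamma$.

*Truncation.* Generate the data of segments $1,\dots,J$ from the signatures $g_{t,j}$. The relative entropy between the two joint laws of innovations and data is the mean squared change of signal divided by $2\sigma^2$. By Assumption S it is at most
$$\frac{J\ell\,T^2\varepsilon^2e^{1-\ell/\tau}}{2\sigma^2}\le C\,\Gamma^{-3}.$$
Pinsker's inequality applies.

*Planting.* For each $(t,j)$, replace $\xi_{t,j}^i$ by the true $\omega_{t,j}$ at an independent uniform index $i=c_{t,j}$. This preserves the law of the particle array $\xi$ and the law of $(Y,\Xi)$, but it makes $\xi$ and $Y$ dependent.

The pools $\xi_{t,j}=(\xi^i_{t,j})_{i\le N}$ are independent. By the chain rule, the mutual information satisfies
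$$I(Y;\xi)\le\sum_{t,j}I(Y;\xi_{t,j}\mid\text{other pools, other indices, earlier innovations}).$$
Under this conditioning, the value $\omega$ of $\omega_{t,j}$ determines a Gaussian density $q_\omega$ for $Y$. It affects at most two segments, so the means lie within distance $\varepsilon\sqrt{2\ell}$ of each other. Given the pool, the density of $Y$ is the average of $N$ independent copies of $q_\omega$. Bound relative entropy by the $\chi^2$-divergence and use Jensen's inequality. Each term of the sum is then at most
$$\frac1N\Big(\mathbb E\int\frac{q_\omega^2}{q_{\omega'}}-1\Big)\le\frac{e^{2\ell\varepsilon^2/\sigma^2}-1}N\le\frac1N,$$
where $\omega'$ is an independent copy of $\omega$. Thus $I(Y;\xi)\le2\Gamma^{-2}$. Pinsker's inequality controls the change in the law of $(Y,\xi)$, hence in that of $(Y,\hat\Xi)$.

*Escapes.* Generate the data of segments $1,\dots,J$ with the escape variables included. Some escape occurs with probability at most $TJ/N\le\Gamma^{-2}$.

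After these modifications, the crossover posterior $\mu$ is the exact conditional law of the indices and escapes, given $\xi$ and the data of segments $1,\dots,J$. Given $\xi$ and $c_0=(c_{t,0})_t$, the earlier data are independent of the remaining indices, the escapes and the later data. By convexity, the distance in (17) is now at most
$$\mathbb E\sum_{\mathbf c}\mu(c_0=\mathbf c)\,\big\|\mu(\Xi\in\cdot\mid c_0=\mathbf c)-\mu(\Xi\in\cdot)\big\|_{\rm TV}.$$
The variable $c_0$ belongs to the first frame, and $\Xi$ is a function of the last. If $\rho$ is the bound in Theorem 5.1(c), each total variation distance is at most $\rho\,\mu(c_0=\mathbf c)^{-1/2}$. The sum is therefore at most
$$\rho\,N^{T/2}\le2\exp(-c\,\Gamma^{3/2}+4\Gamma\log\Gamma)\le1/\Gamma$$
for $C_2$ large. This proves (17).

The crossover model has $J$ frames of dimension $d\ell$, and $N^2(1+N^4)$ states per target and frame. The cost is therefore polynomial. □

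## 7 Special cases: linear Gaussian and strongly mixing transitions

Suppose first that each target follows $X_k=FX_{k-1}+W_k$ with $o=0$, as in Section 6 of [7], and that $\|F^k\|\le a\rho^k$ with $0<\rho<1$. The Gaussian innovations have bounded second moments and may be degenerate. Let the signatures have diameter at most $\varepsilon$ and Lipschitz constant $\lambda$.

Take $\mathsf d(x,x')=\min(1,\lambda|x-x'|/\varepsilon)$. Since $X_k-X_k^{(j)}=F^{k-j}X_j$, Assumption S holds with
$$\tau=\Big\lceil\frac{1+\log^+(a\lambda\sup_j\mathbb E|X_j|/\varepsilon)}{\log(1/\rho)}\Big\rceil ,$$
and Theorem 6.1 applies under (16).

Suppose next that the state spaces are finite and that
$$\nu_t(x)\propto\prod_kb_{t,k}(x_k)\prod_kq_{t,k}(x_{k-1},x_k),\qquad b_{t,k}>0,\qquad\kappa^{-1}\le q_{t,k}\le\kappa . \tag{18}$$
Tilts only change the weights $b_{t,k}$. By Lemma A.2, Assumption M holds with $\tau\le C\kappa^2\log(2\kappa)$. The weights are arbitrary, so they may include individual measurements of any accuracy.

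The classical forgetting rate for the joint chain is $1-\kappa^{-2T}$. Under (3) there is a rate free of $T$.

**Proposition 7.1** *Assume (18), (3) and $T\ge2$. For all data, the posterior maximal correlation between the multitarget states at times $k$ and $k+i$ is at most $(1-\kappa^{-4})^{i/2}$.*

PROOF. Let $\zeta_t$ be independent uniform variables on $[0,1]$, independent of $x$. Define
$$\mathcal C=\{t:\zeta_t\le\kappa^{-1}/q_{t,k+1}(x_{t,k},x_{t,k+1})\},\qquad B=\{t:\zeta_t\le\kappa^{-2}\}\subset\mathcal C .$$
Let $\mathcal G$ be generated by $\mathcal C$ and the pairs $(x_{t,k},x_{t,k+1})$ with $t\notin\mathcal C$. In the joint law of $(x,\mathcal C)$, the factor $q_{t,k+1}$ is replaced by a constant for $t\in\mathcal C$. Frames $k$ and $k+1$ are therefore independent given $\mathcal G$. Also $\mathcal G\subset\sigma(\zeta,x_{-B})$.

For a function $\varphi$ of frame $k$, inequality (15) with $1+\eta\le2$ gives
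$$\mathbb E\,\mathrm{var}(\varphi\mid x_{\cdot,k+1})\ge\mathbb E\,\mathrm{var}(\varphi\mid\mathcal G)\ge\mathbb E\Big[\frac{|B|(|B|-1)}{T(T-1)}\Big]\mathrm{var}\,\varphi=\kappa^{-4}\,\mathrm{var}\,\varphi .$$
This is the claim for $i=1$. The posterior is a Markov chain in time, so the bounds multiply. □

## 8 Special case: two-state targets below the threshold

In *learning parity with noise*, a secret $\mathbf s\in\{0,1\}^r$ must be recovered from independent uniform vectors $g_j\in\{0,1\}^r$ and the bits $g_j\cdot\mathbf s\bmod2$, each flipped independently with probability $1/4$. No polynomial-time algorithm is known [5], and it is a standard cryptographic assumption that none exists. Algorithms in this section read real data to polynomially many bits.

**Theorem 8.1** *Fix an integer $\tau\ge1$. Consider models with two-state targets that satisfy Assumptions M and S and*
$$\sigma^2\ge\tau\varepsilon^2(\log T)/400 .$$
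*Suppose that a randomized polynomial-time algorithm, given any such model and data drawn from it, samples $\mu_\tau$ with mean total variation error at most $1/2$. Then parity with noise can be learned in polynomial time from $r^4$ samples, with success probability at least $1/2-o(1)$.*

PROOF. Take $\tau=\varepsilon=1$ first, and let $r\to\infty$. Set
$$d=r^4,\qquad M=2r^2,\qquad K=r^{12},\qquad\sigma^2=\lfloor(\log r)/20\rfloor,\qquad\varrho=e^{-2\pi^2\sigma^2}\ge1/r .$$
All targets are uniform on $\{0,1\}$ and are redrawn at each frame. For each $i\le r$, take $K$ targets with signature $x\,(g_{ji}/M)_{j\le d}$. For each pixel $j$, take $K$ targets that contribute $x$ to this pixel only. All signatures have diameter at most 1, and $T\le2r^{16}$, so $\sigma^2\ge(\log T)/400$ for large $r$. The pixels are
$$Y_j=n_j+g_j\cdot\xi+\sigma V_j,$$
where the $n_j$ and the $M\xi_i$ are independent binomial $(K,\frac12)$ variables.

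*The posterior determines $\xi$ modulo 1.* For $z\in(M^{-1}\mathbb Z/\mathbb Z)^r$, consider the score $\sum_j\cos2\pi(Y_j-g_j\cdot z)$. Given $\xi$, its terms are independent, with mean
$$\varrho\ \mathrm{Re}\prod_{i\le r}\frac{1+e^{2\pi\sqrt{-1}\,(\xi_i-z_i)}}2 .$$
This mean equals $\varrho$ at $z=\xi$. It is at most $\varrho\cos(\pi/10)$ if some coordinate of $z$ is at distance at least $1/10$ from that of $\xi$, modulo 1. By Hoeffding's inequality, a maximizer of the score is within $1/10$ of $\xi$ in all coordinates, except with probability at most $2M^re^{-cd\varrho^2}=o(1)$.

A posterior sample has the same joint law with $(g,Y)$ as $\xi$. It is therefore within $1/5$ of $\xi$, modulo 1, with probability $1-o(1)$. The output of the assumed algorithm has this property with probability at least $1/2-o(1)$.

*The data can be simulated from noisy parities.* Shifting a binomial $(K,\frac12)$ variable by an integer $k$ changes its law by at most $|k|/\sqrt K$ in total variation. Draw $\zeta$ with the law of $\xi$. The unknown vector $\xi^\circ=\zeta+\mathbf s/2$ then has the law of $\xi$, up to $rM/\sqrt K=o(1)$.

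For $b\in\{0,1\}$, let $f_b$ be the density of the fractional part of $b/2+\sigma V$. For large $r$, both densities take values in $[\frac12,\frac32]$. Given the $j$-th noisy bit $b'$, draw $U_j$ from the probability density $\frac32f_{b'}-\frac12f_{1-b'}$. Averaging over the flip shows that $U_j$ has density $f_b$, where $b$ is the true parity. Put
$$Y_j^\circ=n_j+g_j\cdot\zeta+U_j .$$
In law, this differs from $n_j+g_j\cdot\xi^\circ+\sigma V_j$ only through a shift of $n_j$ by $\lfloor g_j\cdot\mathbf s/2+\sigma V_j\rfloor$. The total variation error over all pixels is at most $d(r+\sigma+1)/\sqrt K=o(1)$. Thus $(g,\xi^\circ,Y^\circ)$ has the law of $(g,\xi,Y)$, up to $o(1)$.

Run the algorithm on $Y^\circ$, compute the value of $\xi$ from its output, and subtract $\zeta$. With probability at least $1/2-o(1)$, the result is within $1/5$ of $\mathbf s/2$ modulo 1. This determines $\mathbf s$.

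For general $\tau$, redraw the targets only every $\tau$ frames and multiply the noise variance by $\tau$. Assumptions M and S hold, the latter with the discrete distance. The mean of the first $\tau$ frames is the observation above. The frames are simulated from it by adding independent Gaussian vectors centered by their own mean. □

**Remark 8.2** Under the parity assumption, condition (3) for polynomial-time sampling is optimal up to a constant, and (16) is optimal up to the factor $\log^3(2T/\Delta)$. Whether this factor can be removed is not settled here.

## A Classical inequalities

**Lemma A.1** *Let a probability density $e^{-\mathcal V}$ satisfy $\nabla^2\mathcal V\ge I/\delta$.*

*(i) For smooth $\varphi$, $\mathrm{var}\,\varphi\le\delta\,\mathbb E|\nabla\varphi|^2$. For $L$-Lipschitz $\varphi$, $\mathbb Ee^{\varphi-\mathbb E\varphi}\le e^{\delta L^2/2}$.*

*(ii) The convolution of two such densities, with parameters $\delta$ and $\delta'$, is such a density with parameter $\delta+\delta'$.*

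*(iii) Let $\rho>0$ have mean one, and let $\log\rho$ be $L$-Lipschitz with $\delta L^2\le C$. Then $\mathbb E\rho^p\le C'$ for $|p|\le8$, and $\mathbb E(\rho-1)^4\le C'\delta^2L^4$, where $C'$ depends only on $C$.*

PROOF. Parts (i) and (ii) are classical, see [4, 6]. For (iii), part (i) and Jensen's inequality give $-\delta L^2/2\le\mathbb E\log\rho\le0$. Applying (i) to $p\log\rho$ gives the first bound, and also $\mathbb E|\log\rho|^8\le C'\delta^4L^8$. The second bound follows from $|\rho-1|\le(1+\rho)\,|\log\rho|$ and the Cauchy–Schwarz inequality. □

**Lemma A.2** *For a chain of the form (18), the logarithm of the ratio in (2) is at most*
$$4\log\kappa\,\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^{\tau-1}$$
*in absolute value, whatever the weights $b_{t,k}$.*

PROOF. Each transfer matrix has projective diameter at most $4\log\kappa$, and positive diagonal factors do not change this diameter. By Birkhoff's theorem [13], a matrix of projective diameter $D$ contracts the Hilbert metric by the factor $\tanh(D/4)$. The displayed quantity therefore bounds the logarithm of every cross-ratio of the joint law of $(x_k,x_{k+\tau})$. Summing the cross-ratio inequalities over the two other states gives the claim. □
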